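# Differential Dynamic Programming on Lie Groups: A Short Proof of the Descent Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Boutselis and Theodorou gives the first-order change in cost produced by one step of Differential Dynamic Programming on a Lie group. We prove it with a single telescoping sum, under the original hypotheses of twice differentiable data and invertible control Hessians. The same sum shows that a vanishing update implies stationarity. We also examine the accompanying convergence corollary. An example shows that it fails for the original line search, which accepts any step that does not raise the cost. With an Armijo test, we prove convergence to a strict local minimizer, provided the data are $C^2$ and the iterates stay in a compact set on which the control Hessians are positive definite.

## I. Introduction

Many mechanical systems have a state that evolves on a Lie group, and it is natural to optimize their trajectories on the group itself. Differential Dynamic Programming (DDP), due to Mayne and Jacobson [2], is well suited to this task. It computes a feedback law in a backward pass and applies it to the nonlinear dynamics in a forward pass. Its Euclidean convergence theory was developed in [3] and [4].

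Boutselis and Theodorou [1] carried the method over to Lie groups, allowing both running and terminal costs. Their main result, [1, Theorem V.1], evaluates the differential of the cost on the DDP update. The proof first derives a formula for the cost gradient in terms of an auxiliary adjoint sequence. It then imports order estimates for the state and control perturbations. Finally, it proves a stronger statement by backward induction, tracking the gap between the adjoint and the value gradient together with a remainder. A further induction is used for stationarity. Our references to [1] are to the arXiv version of September 2018.

Later works establish related statements in Euclidean space. The analysis of parameterized DDP in [5] again uses an adjoint lemma and order estimates. In [6, Lemma 5], Xu and Shames obtain a uniform first-order estimate for a constrained method, through a recursively defined family of functions of the state and step size. The works [7] and [8] interpret the backward pass as the solution of a linear-quadratic subproblem. Deducing descent in that way relies on the Riccati solution of the subproblem.

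The proof in this paper needs none of these constructions. Our contributions are the following:

- We prove [1, Theorem V.1] in full by summing one identity over the horizon. The identity contains only first variations and quantities that the algorithm already computes. It also yields the stationarity criterion.
- We show that the convergence claim [1, Corollary V.1] is false as stated.
- We prove a corrected corollary for an Armijo line search, assuming $C^2$ data and positive definite control Hessians on a compact set containing the iterates.

The underlying device, summation by parts against a multiplier sequence, is classical [9]. It also underlies the performance difference lemma of [10]. Differentiating the cost through a feedback loop is central to the projection operator method [11], and closed-loop costates are used for this purpose in [12]. The simplification here comes from taking DDP's own value gradients as the multipliers, so that the gradient of the cost never has to be computed.

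Section II fixes notation, and Section III recalls the algorithm. Section IV contains the proof of the theorem and states the corrected corollary. Section V gives the counterexample, and Section VI concludes. The corollary is proved in Appendix A.

## II. Preliminaries and Notation

Let $G$ be a finite-dimensional Lie group with identity $e$ and Lie algebra $\mathfrak g$.

**Pairings and dual maps.** The value of a covector $p$ on a vector $x$ is written $\langle p,x\rangle$. The dual of a linear map $A$ satisfies $\langle A^*p,x\rangle=\langle p,Ax\rangle$. We identify $\mathbb R^m$ with its dual.

**Exponential coordinates.** The map $\exp$ is a diffeomorphism from an open neighborhood of $0\in\mathfrak g$ onto an open neighborhood of $e$, and $\log$ denotes its inverse. For a twice differentiable $a:G\to\mathbb R$, consider $\zeta\mapsto a(g\exp\zeta)$. Its first and second derivatives at $0$ are the left-trivialized differential and $(0)$-connection Hessian used in [1].

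**Sequences.** Superscripts denote time, and a subscript $(i)$ denotes the iteration. A control sequence is written $U=(u^0,\dots,u^{H-1})\in\mathbb R^{mH}$.

## III. The Differential Dynamic Programming algorithm on Lie groups

This section only restates the definitions of [1, Section III].

### A. Problem definition

The initial state $g^0=\bar g^0$ is fixed, and $g^{k+1}=f^k(g^k,u^k)$ with $f^k:G\times\mathbb R^m\to G$. The objective is

$$J(U)=\sum_{k=0}^{H-1}\Lambda^k(g^k,u^k)+F(g^H).\tag{1}$$

As in [1], the maps $f^k$, $\Lambda^k$ and $F$ are twice differentiable. We call $U$ *stationary* if $\mathsf DJ(U)=0$.

### B. Perturbed trajectories

Fix nominal controls $\bar U$ with states $\bar g^k$. For $(\zeta,v)$ near the origin of $\mathfrak g\times\mathbb R^m$, set

$$\begin{aligned}
\varphi^k(\zeta,v)&:=\log\big((\bar g^{k+1})^{-1}f^k(\bar g^k\exp\zeta,\bar u^k+v)\big),\\
\ell^k(\zeta,v)&:=\Lambda^k(\bar g^k\exp\zeta,\bar u^k+v),\qquad \ell^H(\zeta):=F(\bar g^H\exp\zeta).
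\end{aligned}\tag{2}$$

Note that $\varphi^k(0,0)=0$. Nearby controls $\bar U+\delta U$ produce the states $g^k=\bar g^k\exp\zeta^k$, where

$$\zeta^0=0,\qquad \zeta^{k+1}=\varphi^k(\zeta^k,\delta u^k).\tag{3}$$

Subscripts $g$ and $u$ denote derivatives at the origin with respect to $\zeta$ and $v$. We write $\Phi^k:=\varphi^k_g$ and $\mathrm B^k:=\varphi^k_u$.

### C. The backward pass

Start from $\mathcal V_g^H:=\ell_g^H$ and $\mathcal V_{gg}^H:=\ell_{gg}^H$. The quadratic value models and the $Q$ functions are

$$P^k(\zeta):=\langle\mathcal V_g^k,\zeta\rangle+\tfrac12\langle\mathcal V_{gg}^k\zeta,\zeta\rangle,\qquad Q^k:=\ell^k+P^{k+1}\circ\varphi^k.\tag{4}$$

By the chain rule, the first and second derivatives of $Q^k$ at the origin are the operators in [1, eq. (14)]. In particular,

$$Q_g^k=\ell_g^k+(\Phi^k)^*\mathcal V_g^{k+1},\qquad Q_u^k=\ell_u^k+(\mathrm B^k)^*\mathcal V_g^{k+1}.\tag{5}$$

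The mixed derivative $Q_{gu}^k:\mathfrak g\to\mathbb R^m$ has dual $Q_{ug}^k$. The *control Hessian* $Q_{uu}^k$ is symmetric, and it must be invertible for the pass to be defined. For $k=H-1,\dots,0$, one computes

$$d^k:=-(Q_{uu}^k)^{-1}Q_u^k,\qquad K^k:=-(Q_{uu}^k)^{-1}Q_{gu}^k,\tag{6}$$

$$\mathcal V_g^k:=Q_g^k+(K^k)^*Q_u^k,\qquad \mathcal V_{gg}^k:=Q_{gg}^k+(K^k)^*Q_{gu}^k.\tag{7}$$

Since $(K^k)^*=-Q_{ug}^k(Q_{uu}^k)^{-1}$, this is the recursion [1, eq. (18)].

### D. The forward pass and line search

Given a step size $\gamma$, the update $\delta U_\star$ is obtained by running the dynamics with

$$\delta u_\star^k=\gamma d^k+K^k\zeta^k,\qquad \zeta^k=\log\big((\bar g^k)^{-1}g^k\big),\tag{8}$$

as in [1, eq. (17)]. Define also

$$\theta(\bar U):=\sum_{k=0}^{H-1}\langle Q_u^k,(Q_{uu}^k)^{-1}Q_u^k\rangle.\tag{9}$$

For a fixed $\mathsf h\in(0,1)$, the line search tries $\gamma=1,\mathsf h,\mathsf h^2,\dots$, discarding any trial in which a logarithm is undefined. The next iterate is the first $\bar U+\delta U_\star$ for which

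$$J(\bar U+\delta U_\star)-J(\bar U)\le-\sigma\gamma\,\theta(\bar U).\tag{10}$$

Algorithm 1 of [1] has $\sigma=0$. A fixed $\sigma\in(0,1)$ gives Armijo's test.

## IV. Convergence analysis

The following conditions are used only in the corollary.

**Assumption IV.1.** (i) The maps $f^k$, $\Lambda^k$ and $F$ are $C^2$. (ii) The iterates stay in a compact set $\mathcal U$, and at each point of $\mathcal U$ every $Q_{uu}^k$ is positive definite.

The first assertion of the next theorem is [1, Theorem V.1].

**Theorem IV.1.** *Let $f^k$, $\Lambda^k$ and $F$ be twice differentiable, and let $\bar U$ be a control sequence at which every $Q_{uu}^k$ is invertible. Then, as $\gamma\to0$, the update (8) satisfies*

$$\mathsf DJ(\bar U)\cdot\delta U_\star=-\gamma\sum_{k=0}^{H-1}\langle Q_u^k,(Q_{uu}^k)^{-1}Q_u^k\rangle+O(\gamma^2).\tag{11}$$

*Moreover, if $Q_u^k=0$ for all $k$, then $\bar U$ is stationary.*

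*Proof.* Take any differentiable curve of controls $U(\gamma)$ with $U(0)=\bar U$, and let a dot denote $\mathrm d/\mathrm d\gamma$ at $\gamma=0$. By the chain rule, $\dot\zeta^{k+1}=\Phi^k\dot\zeta^k+\mathrm B^k\dot u^k$ and $\dot\Lambda^k=\langle\ell_g^k,\dot\zeta^k\rangle+\langle\ell_u^k,\dot u^k\rangle$. Hence

$$\begin{aligned}
\dot\Lambda^k+\langle\mathcal V_g^{k+1},\dot\zeta^{k+1}\rangle
&\overset{(5)}{=}\langle Q_g^k,\dot\zeta^k\rangle+\langle Q_u^k,\dot u^k\rangle\\
&\overset{(7)}{=}\langle\mathcal V_g^k,\dot\zeta^k\rangle+\langle Q_u^k,\dot u^k-K^k\dot\zeta^k\rangle.
\end{aligned}$$

Sum over $k$. The terms in $\mathcal V_g$ telescope, with $\dot\zeta^0=0$ and $\langle\mathcal V_g^H,\dot\zeta^H\rangle=\dot F$. Therefore

$$\mathsf DJ(\bar U)\cdot\dot U=\sum_{k=0}^{H-1}\langle Q_u^k,\dot u^k-K^k\dot\zeta^k\rangle.\tag{12}$$

Since $\dot U$ is arbitrary, the second assertion follows.

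Now take $U(\gamma)=\bar U+\delta U_\star$. At $\gamma=0$ the forward pass reproduces the nominal trajectory. It is a finite composition of the twice differentiable maps in (3) and (8), so it is defined near $\gamma=0$, and Taylor's theorem gives $\delta U_\star=\gamma\dot U+O(\gamma^2)$. By (8), $\dot u^k-K^k\dot\zeta^k=d^k=-(Q_{uu}^k)^{-1}Q_u^k$. Substituting this in (12) gives (11). ∎

**Corollary IV.1.** *Let Assumption IV.1 hold, and take $\sigma\in(0,1)$ in (10). Then each line search terminates, and the whole sequence of iterates converges to a stationary point of $J$. This point is a strict local minimizer.*

*Proof.* See Appendix A. ∎

**Remark IV.1.** The derivation of (12) uses only (5) and the first equation of (7), so it is valid for arbitrary linear maps $K^k$. Consequently, Theorem IV.1 still holds when $Q_{uu}^k$ is replaced throughout by an invertible $Q_{uu}^k+\lambda I_m$, as in [1, Remark V.1]. It also holds when the second derivatives of the dynamics are omitted or replaced by symmetric approximations. The optimal value function is never used, so the differentiability required of it in [1, Assumption III.1] is unnecessary.

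## V. A counterexample for the original line search

Corollary V.1 of [1] asserts convergence to a stationary point with $\sigma=0$, when the controls lie in a compact set and the $Q_{uu}^k$ are positive definite. It is well known in nonlinear programming that cost reduction alone does not ensure convergence [13, Section 1.2]. The following example shows that DDP is no exception.

Take $G=(\mathbb R,+)$, $H=m=1$, $\bar g^0=0$, $f^0(g,u)=g+u$, $\Lambda^0=0$ and

$$F(g)=\tfrac{17}{2}g^2-\tfrac74g^4+\tfrac13g^6.$$

Then $J=F$, and at the nominal control $u$ we have

$$Q_u^0=17u-7u^3+2u^5,\qquad Q_{uu}^0=17-21u^2+10u^4.$$

Since $21^2<4\cdot17\cdot10$, the control Hessian is positive everywhere. Thus $J$ is even and strictly convex, and $0$ is its only stationary point. The step with $\gamma=1$ sends $u$ to $u-Q_u^0/Q_{uu}^0=-S(u)$, where

$$S(u)=\frac{14u^3-8u^5}{17-21u^2+10u^4},\qquad S(1)=1,\qquad S'(1)=\tfrac23.$$

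Hence there is $\epsilon\in(0,1)$ such that $0<S(u)-1\le\frac34(u-1)$ for $1<u\le1+\epsilon$.

Start anywhere in this interval. Since $S$ is odd, each full step strictly decreases $|u|$ and keeps it above $1$. The step therefore strictly decreases the cost and is accepted. The iterates stay in $[-2,2]$, alternate in sign, and satisfy $|u_{(i)}|\to1$. They do not converge, and their accumulation points are not stationary, because $|J'(\pm1)|=12$.

Assumption IV.1 holds in this example. So Corollary IV.1 fails for $\sigma=0$, even if strict decrease is required.

## VI. Conclusion

The descent theorem for DDP on Lie groups follows from the chain rule and one telescoping sum, which also gives the stationarity criterion. Descent does not by itself imply convergence, and the original acceptance rule can leave the iterates oscillating near nonstationary points. Under Assumption IV.1, Armijo's test removes this failure and gives convergence to a strict local minimizer.

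## Appendix A. Proof of Corollary IV.1

Steps 1 and 3 adapt the standard backtracking and capture arguments [13, Section 1.2]. Step 2 is the usual completion of squares from linear-quadratic control.

Let $\mathcal O\supseteq\mathcal U$ be the set of nominal controls at which every $Q_{uu}^k$ is positive definite. The first and second derivatives of the maps (2) at the origin are continuous in $\bar U$. The backward pass combines them by sums, products and inverses. Hence $\mathcal O$ is open, and $d^k$, $K^k$ and $\theta$ are continuous on it. On $\mathcal O$ we have $\theta\ge0$, with equality exactly when all $Q_u^k$, or equivalently all $d^k$, vanish.

Write $T(\bar U,\gamma):=\bar U+\delta U_\star$. The forward pass is a $C^2$ function of $(\bar U,\{K^k\},\{\gamma d^k\})$ on an open domain. Whenever all $\gamma d^k$ vanish, it is defined and returns $\bar U$. Thus $T$ and $\partial_\gamma T$ are continuous on an open subset of $\mathcal O\times\mathbb R$. This subset contains every pair with $\gamma\,\theta(\bar U)=0$, and $T(\bar U,\gamma)=\bar U$ at such pairs. By (11),

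$$\partial_\gamma J(T(\bar U,\gamma))\big|_{\gamma=0}=-\theta(\bar U).\tag{13}$$

*Step 1: Accumulation points are stationary.* Let $U'\in\mathcal O$ have $\theta(U')>0$. By (13), continuity and $\sigma<1$, there are a neighborhood $W$ of $U'$ and $\gamma_0\in(0,1]$ such that $T$ is defined on $W\times[0,\gamma_0]$ and, on that set,

$$\partial_\gamma J(T(\bar U,\gamma))\le-\sigma\theta(\bar U),\qquad \theta(\bar U)\ge\tfrac12\theta(U').$$

Integrating in $\gamma$ shows that (10) holds on this set. A line search from $\bar U\in W$ therefore stops with $\gamma\ge\mathsf h\gamma_0$, and it lowers the cost by at least $\frac12\sigma\mathsf h\gamma_0\theta(U')$. At a point with $\theta=0$, the first trial leaves the controls unchanged and is accepted. So every line search terminates.

The costs $J(U_{(i)})$ are nonincreasing and bounded below, since $\mathcal U$ is compact. Hence the iterates visit $W$ only finitely often, and $U'$ is not an accumulation point. By compactness there is an accumulation point $U_*\in\mathcal U$, and it must have $\theta(U_*)=0$. All $Q_u^k$ vanish there, so $U_*$ is stationary by Theorem IV.1. Monotonicity also gives $J(U_{(i)})\downarrow J(U_*)$.

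*Step 2: $U_*$ is a strict local minimizer.* Take $U_*$ as the nominal sequence. For an arbitrary small $\delta U$, put $w^k:=\delta u^k-K^k\zeta^k$. By (3), $\zeta^k=O(\|\delta U\|)$. Expand $Q^k$ in (4) to second order and complete the square, using (6), (7) and $Q_u^k=0$. This gives

$$\ell^k(\zeta^k,\delta u^k)-\ell^k(0,0)+P^{k+1}(\zeta^{k+1})=P^k(\zeta^k)+\tfrac12\langle Q_{uu}^kw^k,w^k\rangle+o(\|\delta U\|^2).$$

We have $P^0(\zeta^0)=0$ and $P^H(\zeta^H)=\ell^H(\zeta^H)-\ell^H(0)+o(\|\delta U\|^2)$. Summing over $k$ therefore yields

$$J(U_*+\delta U)-J(U_*)=\tfrac12\sum_{k=0}^{H-1}\langle Q_{uu}^kw^k,w^k\rangle+o(\|\delta U\|^2).$$

Each $\zeta^k$ depends only on $\delta u^0,\dots,\delta u^{k-1}$. The derivative of $\delta U\mapsto(w^0,\dots,w^{H-1})$ at $0$ is thus block triangular with identity diagonal, and so it is invertible. Since the $Q_{uu}^k$ are positive definite, there are $c,r>0$ such that

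$$J(U)-J(U_*)\ge c\|U-U_*\|^2\quad\text{whenever }\|U-U_*\|\le r.\tag{14}$$

*Step 3: The whole sequence converges.* We have $T(U_*,\gamma)=U_*$ for all $\gamma$ in the compact interval $[0,1]$. So there is $\rho\in(0,r]$ such that $T(\bar U,\gamma)$ is defined and lies within $r$ of $U_*$ whenever $\|\bar U-U_*\|\le\rho$ and $\gamma\in[0,1]$.

By Step 1, some iterate lies within $\rho$ of $U_*$ and has cost at most $J(U_*)+c\rho^2$. Its successor lies within $r$ of $U_*$ and has no greater cost. By (14), the successor also lies within $\rho$ of $U_*$, and the same then holds for all later iterates. For these, (14) gives

$$c\|U_{(i)}-U_*\|^2\le J(U_{(i)})-J(U_*)\to0.\qquad∎$$
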